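\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\sg}{\sigma}
\DeclareMathOperator{\im}{Im}

\title{Distribution of the Volume of a Simplex with Rotationally Invariant Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a simplex whose vertices $X_0,\ldots,X_l$ are independent, rotationally invariant and almost surely nonzero random vectors in $\R^d$, where $d\geqslant2$ and $1\leqslant l\leqslant d$. Their laws may differ and are otherwise arbitrary. We find the distribution of the volume of this simplex by representing it as an explicit function of the radii $|X_i|$, of $l$ beta variables and of one uniform angle. For $2\leqslant l<d$ we also find its joint distribution with the distance from the origin to the affine hull. This extends Moseeva's formula for the weighted Gaussian simplex. If the radii have finite moments of order $p>0$, we express the $p$-th moment of the volume by a one-dimensional integral. Finally, for $l\geqslant2$ and radii with a finite moment of some positive order, we show that Gaussian vertices are the only ones for which every choice of weights merely rescales the distribution of the volume.
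\end{abstract}

\maketitle

\section{Introduction and main results}

A rotationally invariant random vector in $\R^d$ can be written as $RU$, where $U$ is uniform on the unit sphere and independent of the radius $R$. For a simplex with one vertex at the origin, the radii of the other vertices factor out of the volume. Thus, for independent rotationally invariant vectors $X_i=R_iU_i$ and $l\leqslant d$,
\begin{align}\label{pinned}
|\conv(0,X_1,\ldots,X_l)|\eqd\frac{1}{l!}R_1\cdots R_l\sqrt{B_1\cdots B_{l-1}},\qquad B_j\sim\Be\Big(\frac{d-j}{2},\frac j2\Big),
\end{align}
with independent factors; see, e.g., \cite[Theorem~2.4]{GKT}. Here $|\cdot|$ stands for the $l$-dimensional volume. For standard Gaussian vectors the right-hand side is distributed as $\chi_{d-l+1}\cdots\chi_d/l!$, where the $\chi_k$ are independent chi variables with $k$ degrees of freedom. Limit theorems for simplices with a vertex at the origin and general radii can be found in \cite{HJP,GHT}.

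When all the vertices are random, the radii no longer factor out, and exact results have been confined to special laws. Miles~\cite{Miles} and Ruben and Miles~\cite{RM} treated the Gaussian, beta, beta prime and spherical models. For these, Grote, Kabluchko and Th\"ale~\cite[Theorems~2.5 and~2.7]{GKT} gave distributional identities for the volume and for the distance from the origin to the affine hull. In the beta model the shape parameter may vary from vertex to vertex (see \cite{Mos24,KS}), but all the vertices have the same scale.

Different scales have been handled in the Gaussian case. Let $N_0,\ldots,N_l$ be independent standard Gaussian vectors and let $\sg_0,\ldots,\sg_l>0$. Randon-Furling and Zaporozhets~\cite[Theorem~6.1]{RFZ} computed the moments of the volume of the weighted Gaussian simplex, and Moseeva~\cite[Theorem~1.1]{Mos20} proved that
\begin{align}\label{gauss}
|\conv(\sg_0N_0,\ldots,\sg_lN_l)|\eqd\frac{\sg_0\cdots\sg_l}{l!}\sqrt{\frac1{\sg_0^2}+\ldots+\frac1{\sg_l^2}}\;\chi_{d-l+1}\cdots\chi_d .
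\end{align}
Paindaveine~\cite{Pai} found the distribution of the volume when one vertex is an arbitrary fixed point and the others are standard Gaussian. In another direction, G\"otze, Gusakova and Zaporozhets~\cite{GGZ} described how the volume changes when one linear map is applied to all the vertices.

We find the distribution of the volume for \emph{arbitrary} positive radii, which may even be dependent. Throughout, $d\geqslant2$, $1\leqslant l\leqslant d$, and
\begin{align}\label{model}
X_i=R_iU_i,\qquad i=0,\ldots,l,
\end{align}
where $U_0,\ldots,U_l$ are independent and uniform on the unit sphere of $\R^d$, and $(R_0,\ldots,R_l)$ is a random vector in $(0,\infty)^{l+1}$ independent of them. Let $H$ be the distance from the origin to the affine hull of $X_0,\ldots,X_l$. The radii enter the answer through the coefficients of the polynomial
\begin{align}\label{defQ}
Q(z)=\prod_{i=0}^l(z+R_i^2)=\sum_{j=0}^{l+1}q_jz^j.
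\end{align}
For $\alpha>0$ we interpret $\Be(0,\alpha)$ and $\Be(\alpha,0)$ as the point masses at $0$ and at $1$, respectively.

\begin{thm}\label{main}
Let $X_0,\ldots,X_l$ be as in \eqref{model}. Take random variables
\begin{align*}
\Theta\sim\mathrm{Unif}(0,\pi),\qquad W\sim\Be\Big(\frac{d-2}{2},1\Big),\qquad B_j\sim\Be\Big(\frac{d-j}{2},\frac j2\Big),\quad j=1,\ldots,l-1,
\end{align*}
independent of each other and of the radii. Then the equation
\begin{align}\label{defT}
\sum_{j=2}^{l+1}q_j\,\frac{\sin((j-1)\Theta)}{\sin\Theta}\,t^j=(1-W)q_0
\end{align}
almost surely has a positive root. If $T$ is its smallest positive root, then
\begin{align*}
Y:=\sum_{j=1}^{l+1}q_j\,\frac{\sin (j\Theta)}{\sin\Theta}\,T^{j-1}
\end{align*}
is positive and
\begin{align}\label{law}
|\conv(X_0,\ldots,X_l)|\eqd\frac1{l!}\sqrt{Y B_1\cdots B_{l-1}}.
\end{align}
Moreover, if $2\leqslant l<d$ and $B'\sim\Be(\frac{d-l}2,\frac{l-2}2)$ is independent of all the variables above, then
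\begin{align}\label{joint}
\big(|\conv(X_0,\ldots,X_l)|,\;H^2\big)\eqd\Big(\frac1{l!}\sqrt{Y B_1\cdots B_{l-1}},\;\frac{q_0WB'}{Y}\Big).
\end{align}
\end{thm}

In other words, moving a vertex away from the origin amounts to replacing $R_1\cdots R_l$ in \eqref{pinned} by $\sqrt Y$. Given the radii, $Y$ is a function of only two random variables, whatever $l$ and $d$ are. For $l=1$ we get the law of cosines, $Y=R_0^2+R_1^2+2R_0R_1\sqrt{1-W}\cos\Theta$. For triangles the formulas read
\begin{align*}
2T^3\cos\Theta+q_2T^2=(1-W)q_0,\qquad Y=q_1+2q_2T\cos\Theta+(4\cos^2\Theta-1)T^2 .
\end{align*}
The weighted Gaussian simplex corresponds to independent radii $R_i\eqd\sg_i\chi_d$. To our knowledge, the theorem is new already for vertices that are uniform on concentric spheres, or in concentric balls, of different radii.

For independent radii the moments take a simpler form. Write $(b)_s=\Gamma(b+s)/\Gamma(b)$, with $(b)_0=1$ for every $b$. For $s>0$ fix an integer $r>s$ and put
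\begin{align}\label{march}
\mathcal D^s[F]=\frac1{c_{s,r}}\int_0^\infty\sum_{j=0}^r(-1)^j\binom rjF(jt)\,\frac{\dd t}{t^{1+s}},\qquad c_{s,r}=\int_0^\infty(1-e^{-t})^r\frac{\dd t}{t^{1+s}}.
\end{align}
This is the Marchaud fractional derivative of $F$ at zero; see \cite[\S5]{SKM}.

\begin{thm}\label{moments}
Let $p>0$ and $s=p/2$. Suppose that the radii in \eqref{model} are independent and $\E R_i^p<\infty$ for all $i$. Put
\begin{align*}
g_i(t)=\E\bigg[R_i^p\Big(1-\frac t{R_i^2}\Big)_+^{(d+p)/2-1}\bigg],\qquad t\geqslant0 .
\end{align*}
Then
\begin{align}\label{mom}
\E|\conv(X_0,\ldots,X_l)|^p=\frac{\prod_{j=0}^{l-1}\big(\frac{d-j}2\big)_s}{(l!)^p\,\big(\frac d2\big)_s^{\,l+1}}\;\mathcal D^s[g_0\cdots g_l],
\end{align}
and the integral on the right converges absolutely.
\end{thm}

For example, let $X_i$ have density proportional to $(\sg_i^2-|x|^2)^{\beta_i}$ in the ball of radius $\sg_i$, where $\beta_i>-1$. A beta integral gives
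\begin{align*}
g_i(t)=\sg_i^p\,\frac{(d/2)_s}{(d/2+\beta_i+1)_s}\Big(1-\frac t{\sg_i^2}\Big)_+^{(d+p)/2+\beta_i},
\end{align*}
and the same expression with $\beta_i=-1$ holds for the uniform law on the sphere of radius $\sg_i$. So \eqref{mom} gives all positive moments of the volume of a weighted beta simplex.

For independent vertices, Theorems~\ref{main} and~\ref{moments} remain true with $R_0=|X_0|$ when $X_0$ has any law on $\R^d\setminus\{0\}$. Indeed, one independent uniform rotation applied to all the vertices preserves the volume and $H$ and produces the model \eqref{model}. In particular, both theorems cover simplices with one fixed vertex, studied in \cite{Pai} in the Gaussian case.

In \eqref{gauss} the weights affect only the scale of the distribution. Our last result is a converse.

\begin{thm}\label{converse}
Let $2\leqslant l\leqslant d$. Suppose that the radii in \eqref{model} are independent and $\E R_i^\varepsilon<\infty$ for some $\varepsilon>0$ and all $i$. Assume that for every $\sg\in(0,\infty)^{l+1}$ there is a constant $c(\sg)>0$ such that
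\begin{align*}
|\conv(\sg_0X_0,\ldots,\sg_lX_l)|\eqd c(\sg)\,|\conv(X_0,\ldots,X_l)|.
\end{align*}
Then all the vectors $X_0,\ldots,X_l$ are Gaussian.
\end{thm}

The restriction $l\geqslant2$ is needed: for $l=1$, two independent rotationally invariant stable vectors with a common index have this property.

The proof of Theorem~\ref{main} takes \eqref{gauss} as an input. Since the weights there are free parameters, it determines the even moments of the volume for fixed radii. We then show that these are the moments of the right-hand side of \eqref{law} by integrating along the curves on which $(Q(z)-v)/z$ is positive, $0\leqslant v<q_0$. Deducing spherical averages from Gaussian ones is a standard device (see, e.g., \cite{Fol}), and so is integration along a path of constant phase. For equal radii and $v=0$, our curve leads to the trigonometric parametrization known from the Fuss--Catalan laws~\cite{HM}.

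Section~\ref{aux} collects the auxiliary results. The three theorems are proved in Sections~\ref{pf1}, \ref{pf2} and~\ref{pf3}.

\section{Auxiliary results}\label{aux}

From now on we write
\begin{align*}
a=\frac d2,\qquad \Delta=l!\,|\conv(X_0,\ldots,X_l)|,
\end{align*}
and $[z^k]f(z)$ denotes the $k$-th Taylor coefficient of $f$ at zero. Since $d\geqslant2$, the uniform measure on a sphere vanishes on every affine hyperplane, so $\Delta>0$ almost surely. Expanding $(X_1-X_0)\wedge\dots\wedge(X_l-X_0)$ gives
\begin{align}\label{wedge}
\Delta=\Big|\sum_{i=0}^l(-1)^i\Lambda_i\Big|,\qquad \Lambda_i=X_0\wedge\dots\wedge X_{i-1}\wedge X_{i+1}\wedge\dots\wedge X_l,
\end{align}
where $|\cdot|$ is the Euclidean norm on $l$-vectors.

We first add the distance $H$ to \eqref{gauss}. For equal weights this goes back to \cite{Miles,RM}.

\begin{lemma}\label{lgauss}
Let $\lambda_0,\ldots,\lambda_l>0$ and $\lambda=\lambda_0+\ldots+\lambda_l$. Let $R_0^2,\ldots,R_l^2$ be independent with the gamma densities
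\begin{align}\label{gamma}
\frac{\lambda_i^a}{\Gamma(a)}\,\rho^{a-1}e^{-\lambda_i\rho},\qquad\rho>0 .
\end{align}
Then for real $s\geqslant0$ and integer $m\geqslant0$, with $m=0$ if $l=d$,
\begin{align*}
\E[\Delta^{2s}H^{2m}]=\frac{\lambda^{s-m}}{(\lambda_0\cdots\lambda_l)^{s}}\,(a-l/2)_m\prod_{j=0}^{l-1}(a-j/2)_s .
\end{align*}
\end{lemma}

\begin{proof}
The $X_i$ are independent centered Gaussian vectors with covariance matrices $(2\lambda_i)^{-1}I$. The point $M=\lambda^{-1}\sum_i\lambda_iX_i$ lies in their affine hull. Its covariance matrix, and also its cross-covariance with each $X_i$, equals $(2\lambda)^{-1}I$. Hence $M$ is independent of $(X_1-X_0,\ldots,X_l-X_0)$.

The distance $H$ is the length of the projection of $M$ onto the orthogonal complement of these differences. Therefore, for $l<d$, it is independent of $\Delta$ and $H^2\eqd\chi_{d-l}^2/(2\lambda)$. It remains to apply \eqref{gauss} with $\sg_i^{-2}=2\lambda_i$ and the formula $\E\chi_k^{2s}=2^s(k/2)_s$.
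\end{proof}

The next lemma is the main tool. Fix $\rho_0,\ldots,\rho_l>0$ and let $Q(z)=\prod_i(z+\rho_i)=\sum_jq_jz^j$. For $t\geqslant0$ and $0<\theta<\pi$ define
\begin{align*}
y(t,\theta)=\sum_{j=1}^{l+1}q_j\frac{\sin (j\theta)}{\sin\theta}\,t^{j-1},\qquad
u(t,\theta)=q_0-\sum_{j=2}^{l+1}q_j\frac{\sin((j-1)\theta)}{\sin\theta}\,t^{j}.
\end{align*}
The identity $e^{\ii j\theta}\sin\theta=e^{\ii\theta}\sin (j\theta)-\sin((j-1)\theta)$ shows that
\begin{align}\label{division}
Q(z)=y(t,\theta)\,z+u(t,\theta)\qquad\text{for } z=te^{\ii\theta}.
\end{align}

\begin{lemma}\label{lcurve}
Let $0\leqslant v<q_0$.
\begin{enumerate}
\item[(i)] For each $\theta\in(0,\pi)$ the equation $u(t,\theta)=v$ has a positive root. Its smallest positive root $\tau(\theta)$ satisfies $\tau(\theta)\leqslant\max_i\rho_i$ and $y(\tau(\theta),\theta)>0$. It is smooth in $\theta$ and jointly continuous in $\theta,v,\rho_0,\ldots,\rho_l$.
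\item[(ii)] For every integer $k\geqslant0$,
\begin{align*}
\frac1\pi\int_0^\pi y(\tau(\theta),\theta)^k\,\dd\theta=[z^k]\,(Q(z)-v)^k .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $\rho_0\leqslant\ldots\leqslant\rho_l$. Write $z=te^{\ii\theta}$ and
\begin{align*}
\varphi(t,\theta)=\sum_{i=0}^l\arg(z+\rho_i),
\end{align*}
with arguments in $[0,\pi)$. For $\rho>0$, the angle $\arg(z+\rho)$ vanishes at $t=0$, is strictly increasing in $t$, and is nonincreasing in $\rho$. At $t=\rho_l$ we have $\arg(z+\rho_l)=\theta/2$, so $\varphi(\rho_l,\theta)\geqslant(l+1)\theta/2\geqslant\theta$. Thus there is a unique $t_*\in(0,\rho_l]$ with $\varphi(t_*,\theta)=\theta$.

Multiply \eqref{division} by $1$ and by $e^{-\ii\theta}$ and take imaginary parts. This gives
\begin{align}\label{polar}
y\,t\sin\theta=|Q(z)|\sin\varphi,\qquad u\sin\theta=-\im\big(e^{-\ii\theta}Q(z)\big)=|Q(z)|\sin(\theta-\varphi).
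\end{align}
Hence $u(t_*,\theta)=0$, and $y>0$ for $0<t\leqslant t_*$.

By Rolle's theorem, $Q'(z)=(l+1)\prod_{i=1}^l(z+c_i)$ with $\rho_{i-1}\leqslant c_i\leqslant\rho_i$. For $t>0$ it follows that $0<\sum_i\arg(z+c_i)<\varphi$. Differentiating the second formula in \eqref{polar}, we obtain
\begin{align}\label{mono}
\frac{\partial u}{\partial t}=-\frac{\im Q'(z)}{\sin\theta}<0\qquad\text{whenever } 0<\varphi<\pi .
\end{align}
For fixed $\theta$, the set $\{t:0<\varphi<\pi\}$ is an open interval with left endpoint $0$, and it contains $t_*$. Since $u(0,\theta)=q_0$ and $u(t_*,\theta)=0$, the equation $u=v$ has exactly one root in this interval. This root lies in $(0,t_*]$ and is the smallest positive one. The condition $0<\varphi<\pi$ is open in all the variables, so \eqref{mono} and the implicit function theorem give the stated regularity.

(ii) As $|\sin (j\theta)|\leqslant j\sin\theta$, we have
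\begin{align*}
0<q_0-v\leqslant\sum_{j=2}^{l+1}(j-1)q_j\tau(\theta)^j .
\end{align*}
Together with (i), this shows that $\tau$ is bounded away from $0$ and $\infty$ on $(0,\pi)$.

Put $c=[z^k](Q(z)-v)^k$. There is a Laurent polynomial $L(z)=\sum_j b_jz^j$ with real coefficients such that
\begin{align*}
\Big(\frac{Q(z)-v}{z}\Big)^k\frac1z=\frac cz+L'(z).
\end{align*}
Substitute $z=z(\theta)=\tau(\theta)e^{\ii\theta}$ and multiply by $z'(\theta)$. By \eqref{division}, on this curve $(Q(z)-v)/z$ is the real number $y(\tau(\theta),\theta)$. Also $\im(z'/z)=1$. Taking imaginary parts, we get
\begin{align*}
y(\tau(\theta),\theta)^k=c+\frac{\dd}{\dd\theta}\sum_jb_j\tau(\theta)^j\sin (j\theta) .
\end{align*}
The finite sum on the right tends to zero as $\theta\to0$ and as $\theta\to\pi$. Integration over $(0,\pi)$ proves (ii).
\end{proof}

The last two results of this section are needed only for Theorem~\ref{converse}.

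\begin{lemma}\label{lcancel}
Let $\xi,\xi',\zeta$ be positive random variables with finite moments of some order $\varepsilon>0$. If $\zeta$ is independent of $\xi$ and of $\xi'$, and $\xi\zeta\eqd\xi'\zeta$, then $\xi\eqd\xi'$.
\end{lemma}

\begin{proof}
For $0<s<\varepsilon$ we may divide by $\E\zeta^s$ to get $\E\xi^s=\E(\xi')^s$. Both sides are analytic in the strip $0<\operatorname{Re}s<\varepsilon$ and continuous on its closure. So they agree on the imaginary axis, that is, $\log\xi$ and $\log\xi'$ have the same characteristic function.
\end{proof}

\begin{st}\label{stable}
Let $0<\gamma<1$ and $\kappa=\gamma/(1-\gamma)$. There is a positive random variable $S$ with $\E e^{-tS}=e^{-t^\gamma}$, $t\geqslant0$. It satisfies $\E S^s<\infty$ for $0<s<\gamma$, and $\E S^s\to\infty$ as $s\uparrow\gamma$. Moreover, for some $C_\gamma\in(0,\infty)$,
\begin{align*}
\lim_{\delta\downarrow0}\delta^\kappa\log\PP[S\leqslant\delta]=-C_\gamma .
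\end{align*}
\end{st}

The variable $S$ is the one-sided stable variable, see \cite[Section~1.2]{ST}. The limit follows from de Bruijn's Tauberian theorem \cite[Theorem~4.12.9]{BGT}.

\section{Proof of Theorem \ref{main}}\label{pf1}

Equation \eqref{defT} is the equation $u(t,\Theta)=Wq_0$, and $0\leqslant W<1$ almost surely. By Lemma~\ref{lcurve}(i), $T$ and $Y=y(T,\Theta)$ are well-defined positive random variables. After conditioning on the radii, we may assume that $R_i^2=\rho_i$ are deterministic. We will compare moments, starting with those of the simplex.

\begin{lemma}\label{lfixed}
Let $k,m\geqslant0$ be integers, with $m=0$ if $l=d$, and let $n=k+m$. For deterministic radii,
\begin{align}\label{fixed}
\E\big[(\Delta^2)^k(\Delta^2H^2)^m\big]=(a-l/2)_m\Bigg(\prod_{j=1}^{l-1}\frac{(a-j/2)_n}{(a)_n}\Bigg)\frac{k!\,q_0^n}{(a)_n}\;[z^k]\Big(\frac{Q(z)}{q_0}\Big)^{a+n-1}.
\end{align}
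\end{lemma}

\begin{proof}
The quantity $\Delta^2$ is the Gram determinant of $X_1-X_0,\ldots,X_l-X_0$, and $\Delta^2H^2$ is the Gram determinant of $X_0,\ldots,X_l$. So the left-hand side of \eqref{fixed} is a polynomial in $R_0,\ldots,R_l$. It is even in each variable because $U_i\eqd-U_i$. Write it as
\begin{align*}
\Psi(\rho)=\sum_\mu\psi_\mu\,\rho_0^{\mu_0}\cdots\rho_l^{\mu_l}.
\end{align*}
Integrate $\Psi$ against the product of the densities \eqref{gamma}. By Lemma~\ref{lgauss} with $s=n$ and the multinomial theorem,
\begin{align*}
\sum_\mu\psi_\mu\prod_{i=0}^l\frac{(a)_{\mu_i}}{\lambda_i^{\mu_i}}
=C\,k!\sum_{\nu_0+\ldots+\nu_l=k}\;\prod_{i=0}^l\frac{1}{\nu_i!\,\lambda_i^{n-\nu_i}},\qquad C=(a-l/2)_m\prod_{j=0}^{l-1}(a-j/2)_n .
\end{align*}
This holds for all positive $\lambda_0,\ldots,\lambda_l$, so we may compare coefficients:
\begin{align*}
\Psi(\rho)=C\,k!\sum_{\nu_0+\ldots+\nu_l=k}\;\prod_{i=0}^l\frac{\rho_i^{n-\nu_i}}{\nu_i!\,(a)_{n-\nu_i}} .
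\end{align*}
Now use $q_0=\rho_0\cdots\rho_l$ and the identity
\begin{align}\label{binom}
\frac1{j!\,(a)_{n-j}}=\frac1{(a)_n}\binom{a+n-1}{j},\qquad0\leqslant j\leqslant n .
\end{align}
They give
\begin{align*}
\Psi(\rho)=\frac{C\,k!\,q_0^n}{(a)_n^{\,l+1}}\;[z^k]\prod_{i=0}^l\Big(1+\frac z{\rho_i}\Big)^{a+n-1},
\end{align*}
which is \eqref{fixed}.
\end{proof}

Next we compute the moments of $Y$. Let $k,m\geqslant0$ be integers and $n=k+m$, where from now on $m=0$ unless $2\leqslant l<d$. Put $P(z)=Q(z)/q_0-1$. Lemma~\ref{lcurve}(ii) with $v=Wq_0$ yields
\begin{align*}
\E[Y^k\mid W]=q_0^k\,[z^k]\big(P(z)+1-W\big)^k=q_0^k\sum_{j=0}^k\binom kj(1-W)^{k-j}\,[z^k]P(z)^j .
\end{align*}
Since $W\sim\Be(a-1,1)$,
\begin{align*}
\E\big[W^m(1-W)^{k-j}\big]=\frac{(a-1)_m\,(k-j)!}{(a)_{n-j}} .
\end{align*}
This includes the case $d=2$, where $m=0$ and both sides equal $1$. Using \eqref{binom} again, we find
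\begin{align}\label{momY}
\E[W^mY^k]&=(a-1)_m\frac{k!\,q_0^k}{(a)_n}\sum_{j=0}^k\binom{a+n-1}{j}[z^k]P(z)^j\\
\notag&=(a-1)_m\frac{k!\,q_0^k}{(a)_n}\,[z^k]\Big(\frac{Q(z)}{q_0}\Big)^{a+n-1}.
\end{align}
In the last step, the terms of the binomial series with $j>k$ do not contribute because $P(0)=0$.

Let $B=B_1\cdots B_{l-1}$, so that
\begin{align*}
\E B^n=\prod_{j=1}^{l-1}\frac{(a-j/2)_n}{(a)_n}.
\end{align*}
For $m=0$, formulas \eqref{fixed} and \eqref{momY} show that $\E\Delta^{2k}=\E(YB)^k$ for all $k$. Both variables are bounded: for $\Delta$ this is clear, and $Y\leqslant\sum_jjq_j(\max_i\rho_i)^{j-1}$ by Lemma~\ref{lcurve}(i). Hence $\Delta^2\eqd YB$, which is \eqref{law}.

Finally, let $2\leqslant l<d$. Then $\E(B')^m=(a-l/2)_m/(a-1)_m$. By \eqref{momY} and \eqref{fixed}, for all $k,m\geqslant0$,
\begin{align*}
\E\big[(YB)^k(q_0WB'B)^m\big]=q_0^m\,\E B^n\;\E(B')^m\;\E[W^mY^k]=\E\big[(\Delta^2)^k(\Delta^2H^2)^m\big].
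\end{align*}
The law of a bounded random vector is determined by its mixed moments, so
\begin{align*}
(\Delta^2,\;\Delta^2H^2)\eqd(YB,\;q_0WB'B).
\end{align*}
Dividing the second coordinate by the first gives \eqref{joint}. \qed

\section{Proof of Theorem \ref{moments}}\label{pf2}

For $\rho\in(0,\infty)^{l+1}$, let $\Phi(\rho)$ be the value of $\E\Delta^{2s}$ for the deterministic radii $R_i=\sqrt{\rho_i}$. Put
\begin{align*}
F_\rho(t)=\prod_{i=0}^l\rho_i^s\Big(1-\frac t{\rho_i}\Big)_+^{a+s-1},\qquad h(\rho)=\sum_{i=0}^l\prod_{j\ne i}\rho_j^s,\qquad\rho_*=\min_i\rho_i .
\end{align*}
Note that $a+s-1>0$. Below, $C$ denotes constants that depend only on $d,l,s,r$.

The function $\Phi$ is continuous, and $\Phi\leqslant Ch$ by \eqref{wedge}. To obtain the same properties for $\mathcal D^s[F_\rho]$, observe that $0\leqslant F_\rho\leqslant F_\rho(0)$ on $[0,\infty)$ and $|F_\rho^{(r)}|\leqslant C\rho_*^{-r}F_\rho(0)$ on $[0,\rho_*/2]$. Using the second bound for $t\leqslant\rho_*/(2r)$ and the first otherwise, we get
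\begin{align*}
\Big|\sum_{j=0}^r(-1)^j\binom rjF_\rho(jt)\Big|\leqslant CF_\rho(0)\min\{1,(t/\rho_*)^r\}.
\end{align*}
Since $0<s<r$, dominated convergence shows that $\mathcal D^s[F_\rho]$ is continuous in $\rho$. Moreover,
\begin{align}\label{dom}
\int_0^\infty\Big|\sum_{j=0}^r(-1)^j\binom rjF_\rho(jt)\Big|\frac{\dd t}{t^{1+s}}\leqslant C\rho_*^{-s}F_\rho(0)\leqslant Ch(\rho).
\end{align}
If $\rho_i=R_i^2$ are independent and $\E R_i^p<\infty$, then $\E h(\rho)<\infty$. So \eqref{dom} and Fubini's theorem give
\begin{align}\label{fubini}
\E\,\mathcal D^s[F_\rho]=\mathcal D^s[g_0\cdots g_l],
\end{align}
with an absolutely convergent integral. It therefore suffices to prove that, for every $\rho\in(0,\infty)^{l+1}$,
\begin{align}\label{pointwise}
\Phi(\rho)=\frac{\prod_{j=0}^{l-1}(a-j/2)_s}{(a)_s^{\,l+1}}\;\mathcal D^s[F_\rho].
\end{align}

Let the $\rho_i$ be independent with the densities \eqref{gamma}. Then
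\begin{align*}
g_i(t)=\frac{\lambda_i^a}{\Gamma(a)}\int_t^\infty(x-t)^{a+s-1}e^{-\lambda_ix}\,\dd x=(a)_s\,\lambda_i^{-s}e^{-\lambda_it}.
\end{align*}
By \eqref{march}, $\mathcal D^s[e^{-\lambda t}]=\lambda^s$. Hence, by \eqref{fubini}, the right-hand side of \eqref{pointwise} has expectation
\begin{align*}
\frac{(\lambda_0+\ldots+\lambda_l)^s}{(\lambda_0\cdots\lambda_l)^s}\prod_{j=0}^{l-1}(a-j/2)_s .
\end{align*}
By Lemma~\ref{lgauss} with $m=0$, the left-hand side has the same expectation.

Thus the difference of the two sides of \eqref{pointwise}, multiplied by $(\rho_0\cdots\rho_l)^{a-1}$, is a continuous function of at most polynomial growth whose Laplace transform vanishes on $(0,\infty)^{l+1}$. By the uniqueness theorem for Laplace transforms, this function is zero. This proves \eqref{pointwise}. \qed

\section{Proof of Theorem \ref{converse}}\label{pf3}

With $\Lambda_i$ as in \eqref{wedge}, put
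\begin{align*}
A(w)=\Big|\sum_{i=0}^l(-1)^iw_i\Lambda_i\Big|,\qquad w\in[0,\infty)^{l+1}.
\end{align*}
Then $l!\,|\conv(\sg_0X_0,\ldots,\sg_lX_l)|=\sg_0\cdots\sg_l\,A(\sg_0^{-1},\ldots,\sg_l^{-1})$. So the assumption says that
\begin{align}\label{type}
A(w)\eqd c_w\Delta\qquad\text{for some } c_w\in(0,\infty)
\end{align}
whenever all the $w_i$ are positive.

Relation \eqref{type} extends to every $w\in[0,\infty)^{l+1}$ such that $A(w)>0$ almost surely. Indeed, take vectors $w^{(n)}\to w$ with positive coordinates. Then $c_{w^{(n)}}\Delta$ converges in distribution to $A(w)$. Hence neither $0$ nor $\infty$ is a limit point of $c_{w^{(n)}}$, and we can pass to a convergent subsequence.

We first show that the vertices are stable. Let $\alpha,\beta\geqslant0$, not both zero. Then $\beta X_1-\alpha X_0\ne0$ almost surely, and
\begin{align*}
A(\beta,\alpha,0,\ldots,0)=|(\beta X_1-\alpha X_0)\wedge X_2\wedge\dots\wedge X_l|\eqd|\beta X_1-\alpha X_0|\,\zeta,
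\end{align*}
where $\zeta=|e\wedge X_2\wedge\dots\wedge X_l|$ and $e$ is a fixed unit vector. To see this, condition on $X_0,X_1$ and use the rotational invariance of $(X_2,\ldots,X_l)$. The variable $\zeta$ is almost surely positive, independent of $(X_0,X_1)$, and at most $R_2\cdots R_l$. Comparing with the case $(\alpha,\beta)=(1,0)$ by means of \eqref{type} and Lemma~\ref{lcancel}, we find that $|\beta X_1-\alpha X_0|$ is distributed as a positive multiple of $|X_0|$. A rotationally invariant law is determined by the law of the norm, and $X_0\eqd-X_0$. Therefore
\begin{align*}
\alpha X_0+\beta X_1\eqd c(\alpha,\beta)X_0\qquad\text{for some } c(\alpha,\beta)>0.
\end{align*}
Taking $\alpha=0$ shows that $X_1$ is distributed as a positive multiple of $X_0$. The same argument applies to every $X_i$ in place of $X_1$. The last display now says that $X_0$ is strictly stable. Being rotationally invariant, it has characteristic function $\exp(-b|x|^{2\gamma})$ with $b>0$ and $0<\gamma\leqslant1$. Rescaling the vertices does not affect the assumption, so we may suppose that each of them has characteristic function $\exp(-(|x|^2/2)^\gamma)$.

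It remains to exclude $\gamma<1$. In that case we may write $X_i=\sqrt{S_i}\,N_i$, where the $S_i$ are copies of the variable $S$ from Statement~\ref{stable}, the $N_i$ are standard Gaussian, and all are independent. Put
\begin{align*}
P_i=\prod_{j\ne i}S_j,\qquad K=P_0+\ldots+P_l.
\end{align*}
Condition on the $S_i$ and apply \eqref{gauss} and the Gaussian case of \eqref{pinned}. We get
\begin{align*}
\Delta\eqd\sqrt K\,\chi_{d-l+1}\cdots\chi_d,\qquad A(1,0,\ldots,0)\eqd\sqrt{P_0}\,\chi_{d-l+1}\cdots\chi_d,
\end{align*}
with independent factors. By \eqref{type} and Lemma~\ref{lcancel}, there is $c>0$ such that
\begin{align}\label{Keq}
K\eqd c\,S_1\cdots S_l .
\end{align}
We show that the upper and lower tails in \eqref{Keq} impose incompatible bounds on $c$.

Let $0<s<\gamma$ and $\mu(s)=\E S^s$. We have
\begin{align*}
K^s\geqslant\max_iP_i^s\geqslant\sum_iP_i^s-\sum_{i<j}\min\{P_i^s,P_j^s\}\geqslant\sum_iP_i^s-\sum_{i<j}(P_iP_j)^{s/2}.
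\end{align*}
Taking expectations and dividing by $\mu(s)^l$ gives
\begin{align*}
c^s\geqslant l+1-\binom{l+1}2\frac{\mu(s/2)^2}{\mu(s)} .
\end{align*}
Letting $s\uparrow\gamma$, we obtain $c^\gamma\geqslant l+1$. Since $1/\gamma-1=1/\kappa$, this means
\begin{align}\label{lower}
\Big(\frac c{l+1}\Big)^\kappa\geqslant l+1 .
\end{align}

On the other hand, if $S_i\leqslant\delta$ for all $i$, then $K\leqslant(l+1)\delta^l$. By \eqref{Keq} and the inequality between the arithmetic and geometric means,
\begin{align*}
\PP[S\leqslant\delta]^{l+1}\leqslant\PP\Big[S_1\cdots S_l\leqslant\frac{l+1}{c}\,\delta^l\Big]
\leqslant\PP\Big[\sum_{i=1}^lS_i^{-\kappa}\geqslant l\Big(\frac c{l+1}\Big)^{\kappa/l}\delta^{-\kappa}\Big].
\end{align*}
Fix $0<\eta<C_\gamma$. Statement~\ref{stable} implies $\E\exp(\eta S^{-\kappa})<\infty$, so Markov's inequality gives
\begin{align*}
\PP[S\leqslant\delta]^{l+1}\leqslant\big(\E\exp(\eta S^{-\kappa})\big)^l\exp\Big(-\eta\, l\Big(\frac c{l+1}\Big)^{\kappa/l}\delta^{-\kappa}\Big).
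\end{align*}
Take logarithms, multiply by $\delta^\kappa$, and let first $\delta\downarrow0$ and then $\eta\uparrow C_\gamma$. The result is $l\,(c/(l+1))^{\kappa/l}\leqslant l+1$, that is,
\begin{align*}
\Big(\frac c{l+1}\Big)^\kappa\leqslant\Big(1+\frac1l\Big)^l<3 .
\end{align*}
For $l\geqslant2$ this contradicts \eqref{lower}. Hence $\gamma=1$, and all the vertices are Gaussian. \qed

\end{document}
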